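# Ray-Following Quasi-Policy Iteration and the High-Accuracy Oracle Complexity of the Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the Bellman operator a randomized algorithm needs to solve a discounted Markov decision process (MDP) to high accuracy, in the worst case over the number of actions. Fix $n\ge4$ states and a discount factor $\gamma$, and let the costs be bounded by one. As the error $\varepsilon$ in the value function tends to zero, the answer is $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. If each call also reveals the greedy transition matrix, as in policy iteration, the constant $2$ becomes $1$. The first bound is attained by a quasi-Newton method with $O(n^2)$ amortized work per evaluation. Its superlinear rate is global and explicit once the iteration count exceeds a polynomial in $n$ and $1/(1-\gamma)$, and it needs no assumption on ties or action gaps. The lower bounds use finite MDPs with $O(\ln^3(1/\varepsilon))$ actions.

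## 1. Introduction

The two classical algorithms for discounted MDPs read very different amounts of information. A step of value iteration (VI) evaluates the Bellman operator and receives $n$ numbers. A step of policy iteration (PI) is a Newton step [14] and requires an $n\times n$ transition matrix. It is natural to ask how much of the speed of Newton-type methods can be recovered without that matrix.

Several acceleration techniques have been carried over to VI, including momentum [5], anchoring [8] and Anderson mixing [19]. Sharifi Kolarijani and Mohajerin Esfahani [17] proposed quasi-policy iteration (QPI), which replaces the transition matrix by a least-change correction of a prior. Their global guarantee is the linear rate of VI. They also state local superlinear convergence for a variant with secant constraints, and they list the lack of a guarantee for the observed speed-up as a limitation. Zhou, Mo and Yu [20] recently obtained global linear convergence and a local order larger than one, using up to $2n+1$ products with the Jacobian of the current policy per iteration. Such local results hold in a neighborhood that depends on the MDP. When there are many actions, the greedy policy can keep changing at every scale down to the required accuracy.

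Among bounds that are uniform over instances, $\mathrm{poly}(n)\ln(1/\varepsilon)$ evaluations suffice for any max-norm contraction of the cube [4]. The lower bounds in [5, 8] restrict the iterates to a linear span and let $n$ grow with the number of iterations.

For smooth problems, quasi-Newton methods have explicit rates of the form $(C/k)^{k/2}$, both locally [10, 16] and globally [7]. These rest on a Lipschitz Jacobian or a similar hypothesis, which the Bellman operator does not satisfy. The classical nonsmooth theory is local. In several variables it imposes differentiability conditions at the root [6, 15] or uses a known composite structure [12, 18]. The subgradient method of [3] is also locally superlinear, with constants that depend on a semismoothness modulus.

**Main contribution.** We introduce ray-following quasi-policy iteration (RQPI) and prove the following.

1. **A global superlinear rate for every finite MDP.** From any initial point, $K$ iterations of RQPI multiply the Bellman error by at most $(C/K)^{K/2}$, provided $K\ge 64C$. Here $C$ is polynomial in $n$, $1/(1-\gamma)$ and $\ln K$, and depends on nothing else. The expected number of evaluations can be made $(1+o(1))K$ (Theorem 3.1 and Corollary 3.2).
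2. **Optimality of the exponent.** For fixed $n\ge4$ and $\gamma$, no randomized algorithm can improve the exponent $1/2$ uniformly in the number of actions, whatever its memory and computation (Theorem 3.4).
3. **The exact value of the Jacobian.** With access to greedy transition matrices, the optimal exponent is $1$, and a perturbed form of PI attains it (Proposition 3.3). Thus, for fixed $n\ge 4$ and $\gamma$ and in the worst case over the number of actions, one call for the full Jacobian is asymptotically worth two Bellman evaluations (Theorem 3.5).

Several tools are borrowed. Correcting a prior by a least-change update follows [17], the update is Broyden's second one [2], and following a path by prediction and correction is classical [1]. The near-linearity of a convex function around a random point is used as in [9]. Nested hard instances go back to [11].

Section 2 fixes the problem and the two oracles. Section 3 presents the algorithms and results, and Section 4 proves them. Section 5 discusses their limits.

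**Notations.** We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. The vectors $\mathbf 1$ and $e_i$ are the all-one vector and the $i$-th unit vector. Inequalities, minima and concavity of vector-valued maps are meant coordinatewise.

## 2. Optimal control of MDPs

Consider an MDP with $n$ states, finitely many actions, transition kernel $\mathbb P$, cost $c$ and discount factor $\gamma\in(0,1)$. Put $H:=1/(1-\gamma)$. A policy $\pi$ has cost vector $c^\pi$ and transition matrix $P^\pi$. The Bellman operator is
$$[T(v)](s):=\min_a\Big\{c(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)\,v(s')\Big\}.$$
The greedy policy $\pi_v$ selects the minimizing action of smallest index. The operator $T$ is monotone and a $\gamma$-contraction, and its fixed point $v^\star$ is the optimal value function [13, Ch. 6].

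The residual
$$g(v):=v-T(v)=\max_\pi\{(I-\gamma P^\pi)v-c^\pi\}\tag{1}$$
is convex and $2$-Lipschitz. The Bellman error $\theta(v):=\|g(v)\|$ satisfies $\theta(v)/2\le\|v-v^\star\|\le H\theta(v)$.

The equation $g(v)=y$ is the Bellman equation for the costs $c(s,a)+y(s)$. Hence $g$ has the inverse
$$V(y)=\min_\pi\,(I-\gamma P^\pi)^{-1}(c^\pi+y),\tag{2}$$
where one policy attains the minimum in all coordinates. The map $V$ is concave, nondecreasing and $H$-Lipschitz, and $V(0)=v^\star$.

An algorithm knows $n$ and $\gamma$, computes in exact arithmetic, and sees the MDP only through one of two oracles.

- The *value oracle* maps $v$ to $T(v)$.
- The *policy oracle* maps $v$ to $(c^{\pi_v},P^{\pi_v})$, which also determines $T(v)$.

Queries and output may be arbitrary measurable functions of earlier answers and a random seed. Let $N_{\rm val}(\varepsilon)$ be the least number of value calls with which some algorithm returns $\hat v$ satisfying $\|\hat v-v^\star\|\le\varepsilon$ with probability at least $1/2$. This is required on every MDP with $n$ states, discount factor $\gamma$, $|c|\le1$ and any finite number of actions. Define $N_{\rm pol}(\varepsilon)$ in the same way for policy calls.

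## 3. Ray-Following Quasi-Policy Iteration (RQPI)

### 3.1 Smooth equations vs. Bellman equations

A quasi-Newton method reuses information from earlier iterates. For a smooth equation this works because all Jacobians near the root are close. For the Bellman equation, the Jacobian can depend on the direction from which $v^\star$ is approached, and a step aimed at $v^\star$ gives no control over that direction.

RQPI therefore aims at $V(td)$ for a fixed random vector $d$ and rapidly decreasing $t$. Concavity then helps in two ways. First, the slope $(V(td)-v^\star)/t$ is monotone and bounded in $t$, so over $K$ scales it typically changes by about $1/K$ per scale. Second, in a cone of aperture $\xi$ around a random ray, the relative linearization error is typically about $\xi^2$.

To shrink $t$ by a factor $\eta$ and remain in the cone, we need $1/K+\xi^2\lesssim\xi\eta$. This suggests $\xi\approx\eta\approx K^{-1/2}$, which the results below make rigorous.

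### 3.2 RQPI algorithm

Write $g_k:=g(v_k)$ and $\theta_k:=\theta(v_k)$. Given $v_0$ with $\theta_0>0$ and parameters $\xi,\eta\in(0,1/8]$, draw $d$ uniformly from $[1/2,1]^n$ and set $t_k:=\eta^k\theta_0$. Call $v$ *$k$-admissible* if
$$\|g(v)-t_kd\|\le\xi t_k.$$

With $\Delta v_k:=v_k-v_{k-1}$ and $\Delta g_k:=g_k-g_{k-1}$, define the gain
$$G_k:=\operatorname*{argmin}_{G:\ G\Delta g_k=\Delta v_k}\|G-G_{\rm prior}\|_F=G_{\rm prior}+\frac{(\Delta v_k-G_{\rm prior}\Delta g_k)\Delta g_k^\top}{\Delta g_k^\top\Delta g_k}.\tag{3}$$
Iteration $k=0,1,\dots$ produces a $(k+1)$-admissible point as follows.

**Trial.** If $k\ge2$, compute $\tilde v:=v_k-G_k(g_k-t_{k+1}d)$. If $\tilde v$ is $(k+1)$-admissible, set $v_{k+1}:=\tilde v$.

**Reset.** If $k<2$ or the trial fails, iterate $v\leftarrow T(v)+t_{k+1}d$ from $v_k$ until $v$ is $(k+1)$-admissible, and set $v_{k+1}:=v$. Then, with $\sigma:=\xi t_{k+1}$, renew the prior:
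$$P_{\rm prior}\,e_i:=\frac{T(v+\sigma e_i)-T(v)}{\gamma\sigma}\quad(i=1,\dots,n),\qquad G_{\rm prior}:=(I-\gamma P_{\rm prior})^{-1}.\tag{4}$$

Since $T(v)\le T(v+\sigma e_i)\le T(v)+\gamma\sigma P^{\pi_v}e_i$, the matrix $P_{\rm prior}$ is substochastic. So $G_{\rm prior}$ exists and $\|G_{\rm prior}\|\le H$.

A trial costs one evaluation. The next theorem shows that resets are rare even for very small $\eta$ (see Section 4.1 for the proof).

**Theorem 3.1 (Global rate).** *Let $K$ and $\ell$ be positive integers, set*
$$\xi=\sqrt{\ell/K},\qquad\eta=2000\,n^5H^2\sqrt{\ell^3/K},$$
*and assume $\eta\le1/8$. For every finite MDP and every $v_0\neq v^\star$, the iterates of RQPI satisfy*
$$\theta_{k+1}\le3\eta\,\theta_k,\qquad\theta_K\le\frac98\left(\frac{4\cdot10^6\,n^{10}H^4\ell^3}{K}\right)^{K/2}\theta_0 .$$
*The first $K$ iterations use at most $K$ evaluations of $T$ outside resets. The expected number of evaluations inside resets is at most*
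$$(3K/\ell+2)(n+H\ln K).$$
*The memory, and the amortized arithmetic per evaluation, are $O(n^2)$.*

For example, $\ell=\lceil n+H\ln K\rceil$ gives at most $5K$ evaluations in expectation, and the hypothesis holds once $K$ exceeds a fixed polynomial in $n$ and $H$. For fixed $n$ and $\gamma$, the choice $\ell=\lceil\ln^2K\rceil$ gives $(1+o(1))K$ evaluations in expectation.

The number of iterations need not be chosen in advance (see Section 4.2 for the proof).

**Corollary 3.2 (Restarts).** *Run RQPI with $K=2^j$ and $\ell=j^4$ for $j=j_0,j_0+1,\dots$, where $j_0$ is large enough that $\eta\le1/8$ in all runs. Start each run at the last iterate, with a new $d$, and number the iterates consecutively. Then $\theta_{k+1}/\theta_k\to0$ and $\theta_k\le k^{-(1/2-o(1))k}\theta_0$. Almost surely, the first $k$ iterations use at most $(1+o(1))k$ evaluations.*

### 3.3 The Newton counterpart: perturbed PI

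With the policy oracle no linear model has to be remembered, so a new random direction can be used at every step. Suppose $|c|\le1$. Given a large $K$, put
$$\ell=\lceil\ln K\rceil,\qquad\eta=\frac{\ln^3K}{K},\qquad v_0=0,\qquad t_k=nH\eta^k.$$
At step $k$, draw $u_k$ uniformly from $[-1,1]^n$ and set
$$\pi:=\pi_{v_k+t_ku_k},\qquad v_{k+1}:=(I-\gamma P^\pi)^{-1}c^\pi.\tag{5}$$

Group the $K$ steps into blocks of length $\ell$, the last possibly shorter. At the end of each block, use one call to test whether $\theta_k\le t_k/(nH)$. If the test fails, replace $v_k$ by the result of $\lceil\ell H\ln(1/\eta)\rceil$ VI steps from the initial point of the block. This method has the following guarantee (see Section 4.3 for the proof).

**Proposition 3.3 (Perturbed PI).** *Fix $n$ and $\gamma$. Uniformly over finite MDPs with $|c|\le1$, perturbed PI satisfies $\|v_K-v^\star\|\le H(\ln^3K/K)^K$. In addition to the $K$ calls in (5), it makes $O(K/\ln K)$ policy calls in expectation.*

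### 3.4 Optimality

Neither exponent can be improved (see Section 4.4 for the proof).

**Theorem 3.4 (Lower bounds).** *Fix $n\ge4$, $\gamma\in(0,1)$ and $\delta>0$. For each large $K$ there is a distribution over MDPs with $n$ states, $O(K^3)$ actions and $|c|\le1$ with the following property. For every randomized algorithm making at most $K$ calls, with probability $1-o(1)$ its output satisfies*
$$\|\hat v-v^\star\|>K^{-(1/2+\delta)K}\ \text{ (value oracle)},\qquad\|\hat v-v^\star\|>K^{-(1+\delta)K}\ \text{ (policy oracle)}.$$
*The $o(1)$ term does not depend on the algorithm.*

Together these results determine both complexities (see Section 4.5 for the proof).

**Theorem 3.5 (Oracle complexity).** *For fixed $n\ge4$ and $\gamma\in(0,1)$, as $\varepsilon\to0$,*
$$N_{\rm val}(\varepsilon)=(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad N_{\rm pol}(\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$
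*The upper bounds hold for all $n$.*

The leading constants depend on neither the number of states nor the discount factor. By comparison, approximating each Jacobian by coordinate differences costs about $n$ evaluations per Newton step.

## 4. Technical Proofs

### 4.1 Proof of Theorem 3.1

Note that $\xi\le\eta\le1/8$, and put $\beta:=\xi\eta/(100nH)$. Call the index $k$ a *reset* if $v_k$ was produced by a reset. Call a set $\mathcal I\subset\{1,\dots,K\}$ of consecutive indices *flat* if there is a matrix $A$ for which $R(y):=V(y)-v^\star-Ay$ satisfies
$$\|R(t_k(d+w))\|\le\beta t_k\qquad\text{for all }k\in\mathcal I\text{ and }\|w\|\le2\xi.\tag{6}$$
Flatness depends on $d$ but not on the iterates.

**Lemma 4.1.** *A flat set contains at most two resets.*

*Proof.* Suppose that $k-1,k,k+1\in\mathcal I$ and that the prior used in iteration $k$ was computed at $v_j$ with $j\in\mathcal I$. We show that the trial succeeds. It follows that, after the first two indices of $\mathcal I$, a reset can occur only if it is the first reset in $\mathcal I$. This implies the lemma.

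*The prior.* Let $B:=I-\gamma P_{\rm prior}$ and $\sigma:=\xi t_j$. The vector $g(v_j+\sigma e_i)-g_j=\sigma Be_i$ has norm at most $\sigma$, so (6) applies to both residuals. Since $V=g^{-1}$,
$$\sigma(I-AB)e_i=R\big(g(v_j+\sigma e_i)\big)-R(g_j).$$
Each column of $I-AB$ therefore has norm at most $2\beta/\xi$, and
$$\|G_{\rm prior}-A\|=\|(I-AB)G_{\rm prior}\|\le2nH\beta/\xi.\tag{7}$$

*The step is almost parallel to the last secant.* Write $g_i=t_i(d+w_i)$ with $\|w_i\|\le\xi$, and put $p:=t_{k+1}d-g_k$. Then
$$p=\eta\Delta g_k+q,\qquad q=t_k\big(w_{k-1}-(1+\eta)w_k\big),\qquad\|q\|\le3\xi t_k.$$
The entries of $-\Delta g_k/t_{k-1}=(1-\eta)d+w_{k-1}-\eta w_k$ lie in $[1/4,9/8]$. Hence $\mu:=\Delta g_k^\top q/\Delta g_k^\top\Delta g_k$ satisfies $|\mu|\le4\|q\|/t_{k-1}\le12\xi\eta$. With $q':=q-\mu\Delta g_k$, we obtain
$$p=(\eta+\mu)\Delta g_k+q',\qquad q'\perp\Delta g_k,\qquad|\eta+\mu|\le3\eta,\qquad\|q'\|\le17\xi t_k.$$

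*The trial.* By (3), $G_kp=(\eta+\mu)\Delta v_k+G_{\rm prior}q'$. Also $\Delta v_k-A\Delta g_k=R(g_k)-R(g_{k-1})$. Therefore
$$\tilde v-V(t_{k+1}d)=(\eta+\mu)\big(R(g_k)-R(g_{k-1})\big)+(G_{\rm prior}-A)q'+R(g_k)-R(t_{k+1}d).$$
By (6) and (7), this vector has norm at most $(6+34nH+2)\beta t_k\le42nH\beta t_k$. As $g$ is $2$-Lipschitz,
$$\|g(\tilde v)-t_{k+1}d\|\le84nH\beta t_k\le\xi t_{k+1}.\qquad\square$$

**Lemma 4.2.** *Split $\{1,\dots,K\}$ into $\lceil K/\ell\rceil$ consecutive blocks of length at most $\ell$. The expected number of indices in blocks that are not flat is at most $K/\ell$.*

*Proof.* Let $\varphi_t(y):=(V(ty)-v^\star)/t$. This map is concave, nondecreasing and $H$-Lipschitz in $y$. By concavity of $V$, it is nonincreasing in $t$.

For a block $\{a,\dots,b\}$, put $\varphi^+:=\varphi_{t_b}$, $\varphi^-:=\varphi_{t_{a-1}}$ and $\rho:=2n\xi$. Define the nonnegative vectors
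$$\omega:=\varphi^+(d)-\varphi^-(d),\qquad D_i:=2\varphi^-(d)-\varphi^-(d+\rho e_i)-\varphi^-(d-\rho e_i).$$

*The block is flat if $2\|\omega\|+\max_i\|D_i\|\le\beta$.* Let $\pi$ attain (2) at $t_bd$, and put $A:=(I-\gamma P^\pi)^{-1}$. The affine map $L(y):=\varphi^+(d)+A(y-d)$ satisfies $L\ge\varphi^+$. In particular $L(0)\ge0$. Since $2t_b\le t_{a-1}$, we also have
$$2\varphi^+(d)-L(0)=L(2d)\ge\varphi^+(2d)=2\varphi_{2t_b}(d)\ge2\varphi^-(d).$$
Thus $0\le L(0)\le2\omega$.

The map $\Gamma:=L-\varphi^-$ is convex and nonnegative, and
$$\Gamma(d+\rho e_i)+\Gamma(d-\rho e_i)=2\omega+D_i.$$
If $\|w\|\le2\xi$, then $y=d+w$ lies in the convex hull of the points $d\pm\rho e_i$. Hence $\|\Gamma(y)\|\le2\|\omega\|+\max_i\|D_i\|$. For $k$ in the block we have $\varphi^-\le\varphi_{t_k}\le L$, so
$$-\Gamma(y)\le\varphi_{t_k}(y)-Ay\le L(0).$$
The middle term equals $R(t_ky)/t_k$, which proves the claim.

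*Blocks with large $\omega$.* The vectors $\omega$ telescope over the blocks, and $0\le\varphi_t(d)\le H\mathbf 1$. So their norms sum to at most $nH$. At most $4nH/\beta$ blocks have $2\|\omega\|>\beta/2$.

*Blocks with large $D_i$.* The map $\varphi^-$ does not depend on $d$. Fix a state $s$ and all coordinates of $d$ except the $i$-th. Let $f(x)$ be $[\varphi^-(d)](s)$ as a function of that coordinate. Then $\Delta(x):=f(x)-f(x-\rho)$ lies in $[0,H\rho]$, and
$$\mathbb E\,D_i(s)=2\int_{1/2}^1\big(\Delta(x)-\Delta(x+\rho)\big)dx=2\int_{1/2}^{1/2+\rho}\Delta-2\int_1^{1+\rho}\Delta\le8n^2H\xi^2.$$
By Markov's inequality and a union bound over $i$ and $s$, the probability that $\max_i\|D_i\|>\beta/2$ is at most $16n^4H\xi^2/\beta$.

Since $K\xi^2=\ell$, the expected number of indices in non-flat blocks is at most
$$\frac{4nH\ell+16n^4HK\xi^2}{\beta}\le\frac{2000\,n^5H^2\ell}{\xi\eta}=\frac K\ell.\qquad\square$$

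We can now finish the proof. Admissibility gives $\frac38t_k\le\theta_k\le\frac98t_k$ for $k\ge1$, and $\theta_0=t_0$. This yields both error bounds.

By the two lemmas, the expected number of resets is at most $2\lceil K/\ell\rceil+K/\ell\le3K/\ell+2$. In a reset, $\|g(v)-t_{k+1}d\|$ starts at no more than $2t_k$ and contracts by $\gamma$ with each evaluation. Admissibility is reached within $\lceil H\ln(2/(\xi\eta))\rceil\le H\ln K$ evaluations, and (4) takes $n$ more.

Outside resets, $T$ is evaluated only at $v_0$ and at the trial points. A trial takes $O(n^2)$ operations. Each $O(n^3)$ inversion is accompanied by $n$ evaluations. $\square$

### 4.2 Proof of Corollary 3.2

Iteration $k$ belongs to the run $j=\log_2k+O(1)$. So $\theta_{k+1}/\theta_k\le3\eta=k^{-1/2+o(1)}$, and multiplying these ratios gives the rate.

The expected number of reset evaluations in run $j$ is $O(2^j/j^3)$. That number exceeds $2^j/j$ with probability $O(j^{-2})$. By the Borel–Cantelli lemma, this happens almost surely in only finitely many runs. Summing over the runs gives $o(k)$ reset evaluations in the first $k$ iterations. $\square$

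### 4.3 Proof of Proposition 3.3

The inequality $\theta_k\le t_k/(nH)$ holds for $k=0$. The test and the VI steps enforce it at the end of every block. This gives the error bound.

Say that step $k$ *fails* if $\|v_k-v^\star\|\le t_k/n$ but the point computed in (5) has error larger than $t_{k+1}/(2nH)$. By induction within a block, a block with no failing step passes its test. It remains to count failures.

Let $\pi$ be greedy at $x=v^\star+w$, and put $B:=I-\gamma P^\pi$. Then $B^{-1}c^\pi-v^\star=B^{-1}(Bw-g(x))$. Applying (1) at $v^\star$ and at $v^\star+2w$ gives
$$0\le Bw-g(x)\le g(v^\star+2w)-2g(v^\star+w).$$
Consequently,
$$\|B^{-1}c^\pi-v^\star\|\le H\,\mathbf 1^\top\big(g(v^\star+2w)-2g(v^\star+w)\big).\tag{8}$$

Let $X$ be uniform on $(1+1/n)[-1,1]^n$, and put $f(t):=\mathbb E\,\mathbf 1^\top g(v^\star+tX)/t$. By convexity $f$ is nondecreasing, and $|f|\le4n$.

Suppose $\|v_k-v^\star\|\le t_k/n$. Given the past, the density of $(v_k+t_ku_k-v^\star)/t_k$ is then at most $(1+1/n)^n\le e$ times that of $X$. By (8) and Markov's inequality, step $k$ fails with probability at most
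$$\frac{4enH^2}{\eta}\big(f(2t_k)-f(t_k)\big).$$
The intervals $[t_k,2t_k]$ are disjoint for large $K$. So the expected number of failures is at most $32en^2H^2/\eta=O(K/\ln^3K)$. Each repaired block costs $O(\ln^2K)$ calls, and the tests cost $\lceil K/\ell\rceil$ calls. $\square$

### 4.4 Proof of Theorem 3.4

The solution will be a sum of random shifts of decreasing size. A query at distance $t$ from it does not depend on shifts much smaller than $t/K$, which gives the bound for the policy oracle. For the value oracle, random perturbations of the transition probabilities hide additional shifts.

Fix an integer $b\ge\max\{5,3/\delta\}$ and put
$$\lambda:=K^{-1/(2b)},\qquad r_j:=\lambda^j,\qquad J:=5bK.$$
All inequalities below are for $K$ sufficiently large in terms of $b$ and $\gamma$.

**Step 1: the instances.** For $1\le j\le J$, draw independent *shifts* $S_j$ uniformly from the Euclidean ball of radius $r_j$ about the origin of $\mathbb R^3$. Set $z_0:=0$, $z_j:=S_1+\dots+S_j$ and $x^\star:=z_J$. Then
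$$|z_{j'}-z_j|\le2r_{j+1}\qquad(j'\ge j).\tag{9}$$

Fix a smooth $\psi:\mathbb R^4\to[0,1]$ that equals $1$ on $[-1,1]^4$ and is supported in $[-2,2]^4$. A *cell* is a pair $C=(\rho,a)$ with $\rho\in\{\lambda,\dots,\lambda^b\}$ and $a\in\mathbb Z^4$. Its bump is
$$\psi_C(u,j):=\rho^2\,\psi\Big(\big(u/\rho,\ j/(\rho^2K)\big)-a\Big),\qquad u\in\mathbb R^3.$$
Its *plateau* is the set on which the argument of $\psi$ lies in $[-1,1]^4$.

Draw independent vectors $W_C$ uniformly from $[0,1]^3$. For $s\in\{1,2,3\}$, put
$$\nu_{s,j}(u):=\kappa_0\sum_CW_C(s)\,\psi_C(u,j).$$
Each point lies in at most $5^4b$ supports. Each bump has bounded derivatives in $u$ up to order two, and derivative $O(1/K)$ in $j$. We can therefore fix $\kappa_0=\kappa_0(b)>0$ so that
$$|\nu_{s,j}|,\ |\nabla\nu_{s,j}|,\ |\nabla^2\nu_{s,j}|\le\tfrac1{10},\qquad|\nu_{s,j+1}-\nu_{s,j}|\le\tfrac1{4J},$$
where the Hessian is measured in the spectral norm.

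For a unit vector $u$ and $0\le j\le J$, let $R_j:=2-j/J$ and
$$q_{s,j}(u):=\big(R_j+\nu_{s,j}(u)\big)u+(I-uu^\top)\nabla\nu_{s,j}(u).$$
Then $|q_{s,j}(u)|\le3$. Dropping the subscripts, for unit vectors $u$ and $w$ we have
$$R+\nu(w)-q(u)^\top w=\big(R+\nu(u)-\nabla\nu(u)^\top u\big)\frac{|w-u|^2}2+\nu(w)-\nu(u)-\nabla\nu(u)^\top(w-u).$$
The right side lies between $\frac13|w-u|^2$ and $2|w-u|^2$.

Let $U$ be a $1/K$-net of the unit sphere with $O(K^2)$ points, and put $h_{s,j}(x):=\max_{u\in U}q_{s,j}(u)^\top x$. For a unit vector $w$, the identity above shows that $h_{s,j}(w)$ is within $2/K^2$ of $R_j+\nu_{s,j}(w)$. It also shows that every maximizer is within $3/K$ of $w$. In particular,
$$\frac{|x|}{2J}\le h_{s,j}(x)-h_{s,j+1}(x)\le\frac{2|x|}J.\tag{10}$$

The MDP has states $0,1,2,3$ and actions $(j,u)\in\{0,\dots,J\}\times U$. We call $j$ the *level* of the action. State $0$, and any further states needed when $n>4$, are absorbing with zero cost. Put
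$$\kappa:=\gamma/24,\qquad\alpha_s:=e_s-\tfrac\gamma4\mathbf 1\in\mathbb R^3,\qquad o_j:=8r_{j+1}\ \ (j<J),\qquad o_J:=0.$$
In state $s\in\{1,2,3\}$, with $q=q_{s,j}(u)$, the action $(j,u)$ does the following.

- It moves to $s'\in\{1,2,3\}$ with probability $\frac14-\kappa q(s')/\gamma$.
- It moves to $0$ with probability $\frac14+\kappa\mathbf 1^\top q/\gamma$.
- It costs $(\alpha_s+\kappa q)^\top z_j+o_j$.

These probabilities are nonnegative and sum to one. Since $|\alpha_s+\kappa q|\le2$, the costs are bounded by $12\lambda\le1$.

Associate with $v$ the vector $x=(v(s)-v(0))_{s=1}^3$. Then $[g(v)](s)=(1-\gamma)v(0)+F_s(x)$ for $s=1,2,3$, where
$$F_s(x):=\max_{j,u}\Big\{\big(\alpha_s+\kappa q_{s,j}(u)\big)^\top(x-z_j)-o_j\Big\}.\tag{11}$$
A value call at $v$ therefore reveals exactly $F(x)$.

By (9), the maximum over the actions of level $j$ equals
$$\alpha_s^\top(x-x^\star)+\kappa h_{s,j}(x-x^\star)+\zeta_j,\tag{12}$$
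where $-12r_{j+1}\le\zeta_j\le-4r_{j+1}$ for $j<J$, and $\zeta_J=0$. Hence $F(x^\star)=0$. So $v^\star$ equals $x^\star$ on the states $1,2,3$ and vanishes elsewhere.

**Step 2: active actions.** Call an action *active at $x$* if it attains the maximum in (11) for some $s$.

**Lemma 4.3.** *Let $(j,u)$ be active at $x$, and let $t:=|x-x^\star|>0$.*

*(a) If $j'\ge1$ and $t\ge\frac12\lambda^{-2b-1}r_{j'}$, then $j<j'$.*

*(b) If $j<J$, then $2r_{j+1}\le t/K$.*

*(c) We have $|z_j-x^\star|\le t/K$ and $|u-(x-x^\star)/t|\le5/K$.*

*Proof.* If $j\ge1$, comparing levels $j$ and $j-1$ through (10) and (12) gives $\kappa t/(2J)\le12r_j$. Thus $t\le(120b/\kappa)\lambda^{-2b}r_j$, which implies (a).

If $j<J$, comparing levels $j$ and $j+1$ gives $2\kappa t/J\ge4r_{j+1}-12r_{j+2}\ge2r_{j+1}$. This implies (b).

The first part of (c) follows from (b) and (9), and it is trivial for $j=J$. So the directions of $x-z_j$ and $x-x^\star$ differ by at most $2/K$. The vector $u$ is within $3/K$ of the former. $\square$

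**Step 3: measuring progress.** Fix the random seed of the algorithm, and assume that it makes exactly $K$ calls. Let $x_1,\dots,x_K$ correspond to its queries and $x_{K+1}$ to its output. Put
$$p:=b+5\ \text{ for the value oracle},\qquad p:=2b+2\ \text{ for the policy oracle}.$$

We define levels $1=j_1<j_2<\cdots$ such that $S_{j_k}$ is still hidden when $x_k$ is chosen. At step $k\le K+1$, write
$$j:=j_k,\qquad r:=r_{j+p},\qquad\hat z:=z_{j+p-1},\qquad t:=|x_k-\hat z|.$$

Call the step *far* if $t\ge\lambda^{-2b-1}r$.

If instead $\lambda r_j\le t<\lambda^{-2b-1}r$, let $\rho$ be the smallest integer power of $\lambda$ with $\rho^2t\ge r/\lambda$. Then
$$\lambda^{-1}r\le\rho^2t<\lambda^{-3}r,\qquad\lambda^{b-1}\le\rho\le\lambda.\tag{13}$$
Call such a step *crowded* if there is an index $i$ with $k-\rho^2K/\lambda\le i<k$ and $x_i\ne x_k$ such that the line through $x_i$ and $x_k$ passes within $\rho t/\lambda$ of $\hat z$. Otherwise call it *near*. For a near step, let $\hat u:=(x_k-\hat z)/t$. The *cell of the step* is $(\rho,a)$, where $a$ is obtained by rounding each coordinate of $(\hat u/\rho,\ j/(\rho^2K))$ to a nearest integer. For the policy oracle this range of $t$ is empty, so no step is crowded or near.

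Call the step *exceptional* if it is crowded or if $t<\lambda r_j$. Set
$$j_{k+1}:=\begin{cases}j+p&\text{for a far or near step},\\ j+4b&\text{for an exceptional step}.\end{cases}$$
Call an exceptional step *fatal* if $|x_k-z_{j+4b-1}|<\lambda^br_j$. All these levels stay below $J-2b-2$.

The classification of step $k$ uses only $x_1,\dots,x_k$ and shifts of index less than $j_{k+1}$. If step $i$ is not fatal, then
$$|x_i-z_{j_{i+1}-1}|\ge\lambda^{1-p}r_{j_{i+1}}.\tag{14}$$
If it is also not near, the right side improves to $\lambda^{-2b-1}r_{j_{i+1}}$. By (9) and Lemma 4.3(a), an action active at $x_i$ therefore has
$$\text{level}<j_{i+1}+b,\qquad\text{and level}<j_{i+1}\text{ if step }i\text{ is not near}.\tag{15}$$

**Step 4: the next shift is almost uniform.** Let $E_k$ be the event that none of the first $k$ steps is fatal.

**Lemma 4.4.** *Let $0\le k\le K$. Let $Z\subset\mathbb R^3$ be determined measurably by $x_1,\dots,x_{k+1}$, by $j_{k+1}$ and by the shifts other than $S_{j_{k+1}}$. Suppose that $Z$ always covers at most a fraction $\tau$ of the ball from which $S_{j_{k+1}}$ is drawn. Then*
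$$\Pr\big(E_k\text{ and }S_{j_{k+1}}\in Z\big)\le512\,\tau.$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, fix an outcome in $E_k$ and put $j':=j_{k+1}$. If step $k$ is near, let $C$ be its cell.

A *variant* is an outcome that differs from the fixed one only in $S_{j'}$ and, if step $k$ is near, in $W_C$. For now, $x_1,\dots,x_k$ and the quantities of Step 3 are those of the fixed outcome. The points $z_0,\dots,z_{j'-1}$ are common to all variants, so (14) and (15) hold in each of them.

*Earlier answers do not change.* Let $i<k$. In every variant, the actions active at $x_i$ have level less than $j_k+b<j'$. So their terms in (11) do not involve $S_{j'}$.

Suppose that step $k$ is near. We claim that these actions also lie outside the support of $\psi_C$. That support contains only pairs whose direction is within $5\rho$ of $\hat u$ and whose level is within $3\rho^2K$ of $j_k$. By (13), $\rho^2K\ge\lambda^{-2}$. There are two cases.

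- Let $i<k-\rho^2K/\lambda$. By (15), the active levels are less than $j_k-\rho^2K/\lambda+1+b$. This is less than $j_k-3\rho^2K$.
- Let $i\ge k-\rho^2K/\lambda$. Put $t_i:=|x_i-\hat z|$ and $u_i:=(x_i-\hat z)/t_i$. By (9) and (14), $t_i\ge\frac12\lambda^{1-2p}r\ge2t$. The distance from $\hat z$ to the line through $x_i$ and $x_k$ is
$$\frac{t\,t_i\sin\angle(\hat u,u_i)}{|x_i-x_k|}\le2t\,|\hat u-u_i|.$$
Since the step is not crowded, $|\hat u-u_i|\ge\rho/(2\lambda)$. By Lemma 4.3(c), active directions are within $5/K+4r/t_i\le\rho$ of $u_i$. They are therefore more than $5\rho$ from $\hat u$.

Thus any term of (11) that is active at $x_i$ in one variant is the same affine function in all variants. The maxima, the maximizing actions, and their costs and transition rows consequently agree in all variants.

By induction on $i$, every variant has the same first $k$ queries and the same classification of the first $k$ steps. So the event that $E_k$ holds with a given $j'$ and a given cell $C$, or with no cell, is determined by the variables other than $S_{j'}$ and $W_C$. These events partition $E_k$. It suffices to prove the bound conditionally on those other variables, and under this conditioning $S_{j'}$ and $W_C$ are independent and uniform.

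*If step $k$ is not near.* By (15), the $k$-th answer is also common to all variants. Then $Z$ is fixed, and the conditional probability is at most $\tau$.

*If step $k$ is near.* The oracle is now the value oracle, and $Z$ is a function of $Y:=F(x_k)$. In every variant, $|x_k-x^\star|=(1+o(1))t$.

Let $(i,u)$ be active at $x_k$ in some variant. Lemma 4.3(a) and (b) give $j_k\le i<j_k+2b+2$. Part (c) gives $|u-\hat u|\le5/K+4r/t\le\rho/2$. Hence $(u,i)$ lies in the plateau of $C$. The corresponding term of $F_s(x_k)$ is affine in $W_C(s)$, with slope
$$\kappa\kappa_0\rho^2\,u^\top(x_k-z_i)\in[\sigma/2,\,2\sigma],\qquad\text{where }\sigma:=\kappa\kappa_0\rho^2t.$$

For fixed $S_{j'}$, the coordinate $Y(s)$ is therefore a piecewise affine function of $W_C(s)$ alone, with slopes in $[\sigma/2,2\sigma]$. So the conditional density of $Y$ is at most $(2/\sigma)^3$.

Replacing $S_{j'}$ by $0$ changes $Y(s)$ by at most $2r$, and $2r\le\sigma$ by (13). So $Y$ stays in one fixed cube of side $4\sigma$ over all variants. The joint law of $(S_{j'},Y)$ is thus at most $8^3=512$ times the law under which $Y$ is uniform on that cube and independent of $S_{j'}$. Under the latter law, $S_{j'}\in Z$ has probability at most $\tau$. $\square$

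**Step 5: conclusion.** Use the notation of Step 3. Both $\hat z$ and $z_{j+4b-1}$ equal $S_j$ plus a sum of other shifts.

A fatal step requires $S_j$ to lie in a ball of relative volume $\lambda^{3b}=K^{-3/2}$. By Lemma 4.4, the probability that some step is fatal is at most $512(K+1)K^{-3/2}=o(1)$.

An exceptional step requires either $|x_k-\hat z|<\lambda r_j$ or crowding. The first condition has relative volume at most $\lambda^3$. By (13), crowding at resolution $\rho$ places $\hat z$ in one of at most $\rho^2K/\lambda$ cylinders of radius $\lambda^{-4}r/\rho$, whose axes are determined by the queries. With $p=b+5$, their total relative volume in a ball of radius $r_j$ is at most
$$\frac{\rho^2K}{\lambda}\cdot\frac32\Big(\frac{\lambda^{p-4}}{\rho}\Big)^2=\frac32\lambda.$$
There are at most $b$ resolutions. By Lemma 4.4, the event that $E_{k-1}$ holds and step $k$ is exceptional has probability $O(\lambda)$.

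By Markov's inequality, with probability $1-o(1)$ there is no fatal step and there are at most $\sqrt\lambda K$ exceptional steps. On this event,
$$j_{K+2}\le1+p(K+1)+4b\sqrt\lambda K\le(p+1)K.$$
Applying (14) to the output gives
$$2\sqrt3\,\|\hat v-v^\star\|\ge|x_{K+1}-x^\star|\ge\tfrac12\lambda^{1-p}\lambda^{(p+1)K}.$$
Hence $\|\hat v-v^\star\|>K^{-(p+1)K/(2b)}$. The ratio $(p+1)/(2b)$ is at most $1/2+\delta$ for the value oracle and at most $1+\delta$ for the policy oracle. The estimates are uniform in the seed, so averaging over it completes the proof. $\square$

### 4.5 Proof of Theorem 3.5

Put $L:=\ln(1/\varepsilon)$. If $K=\lceil aL/\ln L\rceil$ for a constant $a>0$, then $K\ln K=(a+o(1))L$.

Let $a>2$, and apply Theorem 3.1 with $v_0=0$ and $\ell=\lceil\ln^2K\rceil$, stopping at once if $\theta_0=0$. Since $\theta_0\le1$, the final error is at most $e^{-(a/2-o(1))L}$, which is below $\varepsilon$ for small $\varepsilon$. The expected number of reset evaluations is $o(K)$, uniformly over MDPs. By Markov's inequality, the run ends within $(1+o(1))K$ calls with probability $1-o(1)$. Proposition 3.3 gives the same conclusion for policy calls and every $a>1$.

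Conversely, let $a<2$ and choose $\delta$ with $(1/2+\delta)a<1$. By Theorem 3.4, every algorithm with $K$ value calls has error larger than $\varepsilon$ with probability $1-o(1)$ on the random instance. It therefore fails with probability greater than $1/2$ on some instance. The same argument applies to policy calls and every $a<1$. $\square$

## 5. Limitations and Future Research

We showed that a secant method has an explicit global superlinear rate on every finite discounted MDP. For $n\ge4$, its exponent is the best possible uniformly in the number of actions.

These are high-accuracy results in exact arithmetic. The polynomial in Theorem 3.1 is large, and we report no numerical experiments and make no claim about practical speed. The leading constants in Theorem 3.5 do not depend on $\gamma$, but the accuracy at which our bounds take effect does. It remains open whether the dependence on $H$ in Theorem 3.1 can be made logarithmic, and whether a comparable rate is possible with $O(n)$ memory.

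The lower bounds need at least four states and a number of actions that grows with the accuracy. They do not apply to one fixed finite MDP as $\varepsilon\to0$, where PI terminates exactly, or to algorithms that read the cost and transition tables directly.

Finally, the QPI method of [17] uses $T(v)$ together with the greedy cost $c^{\pi_v}$. That oracle lies between our two, so for $n\ge4$ its leading constant lies between $1$ and $2$. Determining it would measure exactly how much the structural constraint of QPI is worth.
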